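# Faint Concepts, Different Directions: When Contrastive Losses Force Cross-Modal Feature Heterogeneity in a Sparse Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Vision–language models have been observed to give one concept two directions, one for images and one for text. We show that the training objective itself can require this *cross-modal feature heterogeneity*. We study the population InfoNCE and sigmoid losses with inner-product scores and batch size $B$ in a sparse linear model. An image superposes about $k$ concepts, some salient and some of small intensity $\tau$, and its caption names one of them. We assume that $B$ is at least a fixed power of $k/\tau$, that $k\ge\log B$, and that there are at least $B^2$ concepts.

If corresponding directions must have mean cosine distance at most $\eta\le 3/4$, the dimension needed for small loss is $k\log B/(\tau(\tau+\eta))$. This is tight up to a factor logarithmic in $1/(\tau+\eta)$ once $\log B\gtrsim\log(k/\tau)\log(1/\tau)$. For dimensions $k\log B/\tau\lesssim d\lesssim k/\tau^2$, every constant-factor approximate minimizer keeps the two directions a constant distance apart for all but a small fixed fraction of concepts. If its mean cosine distance is at most $3/4$, a constant mismatch survives the removal of any modality gap of rank up to order $d/\log B$.

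## 1 Introduction

Contrastive vision–language models (VLMs) are trained to give matching images and captions similar embeddings [1, 2]. Under the linear representation hypothesis, each embedding is a sparse combination of concept directions [3]. One might therefore expect a well-trained model to use a single direction per concept in both modalities.

Lee, Kwon, Min and Sohn [4] found otherwise. The image and text directions of a concept are typically at cosine distance about $0.5$, which they call *cross-modal feature heterogeneity*. They analyze its effect on sparse autoencoders (SAEs) and argue that it should be preserved. Its origin is left open, with the suggestion that rare concepts receive too little alignment pressure. The origin matters for their recommendation. A training defect could be removed at no cost, whereas a requirement of the objective could not.

In this paper, we prove that heterogeneity can be such a requirement, even with unlimited data and equally frequent concepts. The cause is that images contain both salient and faint concepts. When directions are shared, the salient concepts create positive interference that hides the faint ones. When directions differ, interference can be made almost entirely negative. This saves a polynomial factor in the dimension.

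Our contributions hold in the model and parameter range of Section 3.

- In Section 4, we measure the heterogeneity that remains after a low-rank modality gap is removed.
- In Section 5, we give nearly matching bounds on the dimension needed for small loss at each level of heterogeneity (Theorem 1). We then show that, over a polynomially wide range of dimensions, every near-minimizer has constant heterogeneity (Theorem 2).
- In Section 6, we deduce that a shared SAE with aligned codes cannot recover the features of these near-minimizers, whatever its width.

## 2 Related Work

**Contrastive optima and the modality gap.** Alignment of positive pairs is the standard description of contrastive optima [5], yet trained VLMs separate the two modalities [6]. Explanations include information imbalance [7], training dynamics [8], and mismatched conditional distributions [9]. The gap is often modeled as a single offset. In particular, analyses of the sigmoid loss append one coordinate with opposite signs in the two modalities [10, 11]. Our construction uses that device once in each of many blocks, and our lower bound shows that many gap directions are necessary.

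**Capacity of linear representations.** Garg, Kleinberg and Peng [12] show that reading all $k$-sparse inputs linearly, at fixed accuracy, takes about $k^2\log n$ dimensions for $n$ features. Their construction uses the same directions for storing and reading, so distinct directions gain at most logarithmic factors there. High-probability upper bounds of order $k\log n$ are given in [13], and margin bounds for freely chosen query embeddings in [14]. The usefulness of negative interference was observed in [3]. Asymmetric embeddings are known to help for suitably chosen similarity patterns [15], and [16] computes the approximation error of shared projections for a given target operator. Here each concept is relevant only to itself, and we quantify how much asymmetry the loss demands.

**Coding bounds from quantum channels.** Our lower bound has the form of the Kabatiansky–Levenshtein bound for spherical codes [17], multiplied by the number of superposed concepts. Its starting idea is due to Alrabiah and Guruswami [18], who bound binary codes by applying the pretty good measurement [19] to pure or mixed qubit channels. See also [20] for spheres. We have no minimum distance to work with, and our similarity matrix is indefinite. We use a channel whose rotation angles add over concepts, so that a strong converse can be applied to one concept at a time.

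## 3 Preliminaries

Write $(t)_+=\max\{t,0\}$ and $(t)_-=(-t)_+$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Embeddings.** As in [4], the feature matrices $\Phi,\Psi\in\mathbb R^{d\times n}$ have unit columns $\phi_i,\psi_i$, and an image with latent code $z$ has embedding $x=\Phi z$. We take $z_j=w_j\xi_j$ with all variables independent, where $w_j\sim\mathrm{Bernoulli}(p)$ and $p=k/n$. The intensities $\xi_j$ have a common law satisfying
$$
\xi\in[\tau,1],\qquad \Pr(\xi\le2\tau)\ge\tfrac14,\qquad \mu:=\mathbb E\xi\ge\tfrac14 .
$$
An example is the uniform law on $\{\tau,1\}$.

To draw a training pair, choose $i\in[n]$ uniformly and draw $z$ conditioned on $w_i=1$. The caption names concept $i$ and has embedding $\psi_i$. Thus, unlike in [4], the caption describes only part of the image.

**Contrastive losses.** For $B$ independent pairs $(x_b,i_b)$, define the logits $g_{ab}=\beta\langle\psi_{i_a},x_b\rangle-b_0$ and the losses
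$$
\mathcal L_{\mathrm T}=\mathbb E\log\sum_{b}e^{g_{1b}-g_{11}},\qquad
\mathcal L_{\mathrm I}=\mathbb E\log\sum_{a}e^{g_{a1}-g_{11}},\qquad
\mathcal L_{\mathrm{NCE}}=\tfrac12(\mathcal L_{\mathrm T}+\mathcal L_{\mathrm I}),
$$
$$
\mathcal L_{\mathrm{sig}}=\mathbb E\log(1+e^{-g_{11}})+(B-1)\,\mathbb E\log(1+e^{g_{12}}).
$$
The inequality $1+\sum_{b\ge2}e^{g_{1b}-g_{11}}\le(1+e^{-g_{11}})\prod_{b\ge2}(1+e^{g_{1b}})$ and its transpose give
$$
\tfrac12\mathcal L_{\mathrm T}\le\mathcal L_{\mathrm{NCE}}\le\mathcal L_{\mathrm{sig}}. \tag{1}
$$
Let $\mathcal L(\Phi,\Psi)$ be the infimum of either $\mathcal L_{\mathrm{NCE}}$ or $\mathcal L_{\mathrm{sig}}$ over $\beta\ge0$ and $b_0\in\mathbb R$. All results hold for both choices. Put $L=\log B$, the InfoNCE loss of a constant score.

**Parameter range.** For a small absolute constant $\tau_0$, we assume throughout that
$$
\tau\le\tau_0,\qquad k\ge L\ge1,\qquad B\ge(k/\tau)^{800},\qquad n\ge B^2. \tag{2}
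$$
We have not optimized any constants.

## 4 Heterogeneity Beyond a Modality Gap

A common offset already makes $\phi_i\ne\psi_i$ for every $i$. The following definition discounts such offsets, and more generally any mismatch confined to a few directions.

**Definition 1 (Residual heterogeneity).** For a nonempty set $J\subseteq[n]$ and an integer $r\ge0$, let
$$
\eta_r(J)=\frac1{2|J|}\min_{\operatorname{rank}\Delta\le r}\|\Phi_J-\Psi_J-\Delta\|_F^2,
$$
where $\Phi_J,\Psi_J$ contain the columns indexed by $J$. Write $\eta_r=\eta_r([n])$.

The value $\eta_0(J)$ is the mean over $J$ of the cosine distance $1-\langle\phi_i,\psi_i\rangle$ measured in [4]. A constant offset gives $\eta_1=0$. Shared concept directions combined with $r$ modality-specific atoms, in the spirit of [21], give $\eta_r=0$.

## 5 Analysis of Contrastive Losses under Cross-Modal Feature Heterogeneity

Proposition 1 constructs good features. Lemma 1 and Proposition 2 give the converse, and Theorems 1 and 2 combine the two sides. All proofs are in Appendix B.

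**Why different directions save dimensions.** We compare a heterogeneous construction with shared random directions.

**Proposition 1.** *Assume (2).*

*(a) If $0<\eta\le3/4$ and $d\ge18L/\eta^2$, there is a pair in which every concept has cosine distance $\eta$ and*
$$
\mathcal L(\Phi,\Psi)\le\frac{CkL^2}{\tau\eta d}+B^{-1/2}.
$$

*(b) If $d\ge54kL/\tau^2$, there is a pair with $\Phi=\Psi$ and $\mathcal L(\Phi,\Psi)\le B^{-1/2}$.*

In (a), concepts are hashed into orthogonal blocks. Within a block, $\phi_i\propto(u_i,\sqrt a)$ and $\psi_i\propto(u_i,-\sqrt a)$, for unit vectors $u_i$ whose inner products rarely exceed $a$. An absent concept then almost never scores above zero. A present concept, however faint, scores above zero unless another active concept shares its block.

**Why nearly shared directions cannot do the same.** The converse passes through a one-sided condition on interference.

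**Definition 2.** Let $\Phi,\Psi\in\mathbb R^{d\times N}$ have unit columns and put $M=\Psi^\top\Phi$. Let $Z\in\{0,1\}^N$ have independent $\mathrm{Bernoulli}(p)$ coordinates, and set $S_i(Z)=\sum_jM_{ij}(Z_j-p)$. The pair is *$(\sigma,\delta)$-quiet* if
$$
\frac1N\sum_iM_{ii}\ge\frac18
\qquad\text{and}\qquad
\mathbb E(S_i-\sigma)_+\le\delta\quad\text{for every }i.
$$
Its *load* is $K=Np$.

Let $\ell_i$ be $\mathcal L_{\mathrm T}$ conditioned on $i_1=i$. The next lemma says that features which detect faint concepts stay quiet when many images are added together.

**Lemma 1.** *Assume (2). Suppose that $\eta_0(J)\le3/4$ and that, for some $\beta$, the mean of $\ell_i$ over $J$ is at most $\varepsilon L$, where $0<\varepsilon\le2^{-9}$. Let $\sigma\in[\tau,1]$, and let $m$ be a positive integer satisfying*
$$
\text{(i)}\quad m\le\frac{\sigma}{16\tau}
\qquad\text{or}\qquad
\text{(ii)}\quad m\le\min\Big\{\frac{\sigma}{2^{11}\varepsilon\tau},\ \frac{\sigma^2}{2^7\tau^2L}\Big\}.
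$$
*Then there is $G\subseteq J$ with $|G|\ge\frac78|J|$ such that repeating each column of $(\Phi_G,\Psi_G)$ exactly $m$ times gives a $(\sigma,B^{-1/4})$-quiet pair.*

**Proposition 2.** *Let $\Phi,\Psi\in\mathbb R^{d\times N}$ be $(\sigma,\delta)$-quiet, with $p\le1/2$, load $K\ge1$, and $0<\sigma\le\sigma_0:=10^{-7}$. Let $\gamma\in(0,1]$ satisfy $0<\delta^\gamma\le(\sigma/3K)^{16}$.*

*(a) We have $d\ge cK\log(1/\delta)$.*

*(b) If $\|\Phi-\Psi-\Delta\|_F^2\le4\sigma N$ for some $\Delta$ of rank at most $\sigma K$, then*
$$
d\ge c\,\gamma\,\sigma^{2\gamma-2}K\log(1/\delta).
$$

Part (a) follows from the capacity of a Gaussian channel and does not depend on heterogeneity. Part (b) is the main technical result. It gains almost a factor $\sigma^{-2}$ when the two dictionaries nearly agree.

**How dimension trades against heterogeneity.** Let $d^\star(\eta)$ be the least dimension that admits a pair with $\eta_0\le\eta$ and $\mathcal L(\Phi,\Psi)\le2^{-11}L$.

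**Theorem 1.** *Assume (2). Let $\eta\in[0,3/4]$ and $s=\tau+\eta$. For every $\gamma\in(0,1]$ with $B^\gamma\ge(k/\tau)^{200}$,*
$$
c\,\gamma s^{2\gamma}\,\frac{k\log B}{\tau s}\le d^\star(\eta)\le C\,\frac{k\log B}{\tau s}.
$$
*In particular, if $\log B\ge200\log(k/\tau)\log(e/s)$, then*
$$
\frac{c}{\log(e/s)}\cdot\frac{k\log B}{\tau(\tau+\eta)}\le d^\star(\eta)\le C\,\frac{k\log B}{\tau(\tau+\eta)}.
$$

Under the last condition, and up to the logarithm, shared directions need $k\log B/\tau^2$ dimensions. Directions at cosine distance $1/2$ need $k\log B/\tau$. Between these cases, the required dimension is inversely proportional to $\eta$ once $\eta$ exceeds $\tau$.

**Why every near-minimizer is heterogeneous.** We now remove the constraint on $\eta_0$. Let $\mathcal L_d^\star$ be the infimum of $\mathcal L$ over all pairs in dimension $d$.

**Theorem 2.** *For every $\kappa\ge1$ and $\alpha\in(0,1]$ there are $c',C'>0$, depending only on $\kappa$ and $\alpha$, with the following property. Assume (2), and suppose that*
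$$
C'\,\frac{k\log B}{\tau}\le d\le c'\,\frac{k}{\tau^2},
\qquad
\mathcal L(\Phi,\Psi)\le\kappa\,\mathcal L_d^\star .
$$

*(a) Fewer than $\alpha n$ concepts have cosine distance at most $c'$.*

*(b) Every $J$ with $|J|\ge\alpha n$ and $\eta_0(J)\le3/4$ satisfies $\eta_r(J)>c'$ for $r=\lfloor c'd/\log B\rfloor$.*

For example, take $k$ large, $\tau=1/k$, and $B$ a large fixed power of $k$. The range of dimensions then runs from order $k^2\log k$ to order $k^3$, and the lower bound on the cosine distance does not decay anywhere in it. The order of the rank in (b) matches the construction in Proposition 1(a) at $\eta=1/2$, for which $\Phi-\Psi$ has rank $O(d/\log B)$.

## 6 Consequences for Sparse Autoencoders

Several methods encourage a shared SAE to give corresponding inputs the same code [21, 22]. The resulting loss of reconstruction quality is computed in [4] for one concept with a prescribed mismatch. Theorem 2 derives the mismatch from the objective, for the whole dictionary.

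**Corollary 1.** *Let $(\Phi,\Psi)$ satisfy the hypotheses of Theorem 2, with $\eta_0\le3/4$. Consider an SAE with any width, any encoders, and one affine decoder, which reconstructs $\phi_i,\psi_i$ as $\hat\phi_i,\hat\psi_i$. Suppose that the codes of $\phi_i$ and $\psi_i$ agree, for every $i$, outside a fixed set of at most $c'd/\log B$ latents. Then*
$$
\frac1{2n}\sum_i\Big(\|\phi_i-\hat\phi_i\|^2+\|\psi_i-\hat\psi_i\|^2\Big)\ge\frac{c'}2 .
$$

The left side is the feature recovery error of [4]. Two modality-specific Top-1 SAEs with weights $\Phi$ and $\Psi$ make it zero.

## 7 Conclusion

In a sparse linear model with faint concepts, cross-modal feature heterogeneity substitutes for embedding dimension at a rate that we determined nearly exactly. Over a wide range of dimensions, every near-minimizer of the InfoNCE or sigmoid loss uses a constant amount of it. In this model, making the two dictionaries agree necessarily makes the VLM worse. This supports interpretability methods that keep a separate dictionary for each modality.

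## Appendix A. Limitations and Future Work

The results concern population losses, independent concepts, and one-concept captions. Feature directions have unit norm, but $x=\Phi z$ is not renormalized before scoring, and we do not prove the lower bounds for cosine scores. The constants are far from practical values, so the theorems identify a mechanism without predicting the distances measured in trained VLMs. They also allow the dictionaries to be related by a linear map. In our construction that map is a reflection.

The logarithmic gap in Theorem 1 is tied to a classical one. The construction in Proposition 1(a) can draw the $u_i$ from any spherical code with $B^2$ points and inner products at most $a$. Removing the logarithm from our lower bound for all $\eta$ would therefore remove it from the bound of [17] in the corresponding range.

## Appendix B. Proofs of Theoretical Results

Throughout, $M_{ij}=\langle\psi_i,\phi_j\rangle$, so $|M_{ij}|\le1$. For a latent code $z$, let $N_i=\sum_{j\ne i}z_jM_{ij}$. We take $\tau_0=\sigma_0/16$. Note that (2) forces $k\ge L\ge800$.

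We use one result from quantum information theory. A *density matrix* is a positive semidefinite matrix of trace one.

**Fact 1 (Data processing [23, 24]).** *For positive definite density matrices $\rho,\rho'$, a matrix $0\preceq\Lambda\preceq I$, and $\gamma\in(0,1]$,*
$$
(\operatorname{tr}\Lambda\rho)^{1+\gamma}\le\operatorname{tr}\big(\rho^{1+\gamma}\rho'^{-\gamma}\big)\,(\operatorname{tr}\Lambda\rho')^\gamma .
$$

### B.1 Proof of Proposition 1

By (1), it suffices to bound the mean of $\mathcal L_{\mathrm{sig}}$ over a random choice of features. We use the inequality $\log(1+e^{u+v})\le e^u+(v)_+$. A batch image has at most $k+1$ active concepts in expectation. It therefore contains the concept of an independent caption with probability at most $(k+1)/n\le(k+1)B^{-2}$.

**(a)** Set
$$
a=\frac{\eta}{2-\eta}\in[\eta/2,\eta],\qquad
\nu=\Big\lceil\frac{4L}{a^2}\Big\rceil,\qquad
Q=\Big\lfloor\frac{d\eta^2}{18L}\Big\rfloor\ge\frac{d\eta^2}{36L}.
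$$
Then $Q(\nu+1)\le d$. Independently for each $i$, choose a uniform block $h(i)\in[Q]$ and a uniform unit vector $u_i\in\mathbb R^\nu$. Define
$$
\phi_i=e_{h(i)}\otimes\frac{(u_i,\sqrt a)}{\sqrt{1+a}},\qquad
\psi_i=e_{h(i)}\otimes\frac{(u_i,-\sqrt a)}{\sqrt{1+a}}.
$$
Thus $M_{ij}=\mathbf 1\{h(i)=h(j)\}(\langle u_i,u_j\rangle-a)/(1+a)$ and $M_{ii}=1-\eta$. For $i\ne j$, the spherical cap bound and $\mathbb E|\langle u_i,u_j\rangle|\le\nu^{-1/2}$ give
$$
\mathbb E(M_{ij})_+\le e^{-\nu a^2/2}\le B^{-2},\qquad
\mathbb E(M_{ij})_-\le\frac{a+\nu^{-1/2}}Q\le\frac{2\eta}Q.
$$

Take $\beta=4L/(\tau(1-\eta))\le16L/\tau$ and $b_0=2L$. The logit of a positive pair is at least $2L+\beta N_i$, so its mean cost is at most $B^{-2}+2\beta k\eta/Q$. Each negative pair has mean cost at most $B^{-2}+2\beta(k+1)B^{-2}$. By (2), the total is at most
$$
\frac{2\beta k\eta}{Q}+\frac{1+2\beta(k+1)}B\le\frac{CkL^2}{\tau\eta d}+B^{-1/2}.
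$$

**(b)** Let $\phi_i=\psi_i$ be independent uniform unit vectors. Take $\beta=6L/\tau$ and $b_0=3L$, and put $t=\beta^2/(2d)\le L/(3k)\le1/3$. A coordinate of a uniform unit vector is subgaussian with variance proxy $1/d$. The number of active concepts is stochastically at most $1+\mathrm{Binomial}(n,p)$. Hence, for positive and negative pairs alike,
$$
\mathbb Ee^{\pm\beta N_i}\le e^{t+k(e^t-1)}\le e^{3kt}\le B.
$$
The positive pair costs at most $B^{-2}$ on average, and each negative pair costs at most $B^{-2}+\beta(k+1)B^{-2}$. The total is at most $B^{-1/2}$. ∎

### B.2 Proof of Lemma 1

Let $G=\{i\in J:\ell_i\le8\varepsilon L\}$. Since $\ell_i\ge0$, Markov's inequality gives $|G|\ge\frac78|J|$. Moreover,
$$
\sum_{i\in G}M_{ii}\ge\frac{|J|}4-\frac{|J|}8\ge\frac{|G|}8,
$$
which is the first condition of Definition 2.

Fix $i\in G$ and put $T_b=\langle\psi_i,x_b\rangle$ for $b\ge2$. The positive image has score $N_i+\xi_iM_{ii}$, where $N_i$ has its law under the unconditioned code. The variables $N_i,\xi_i,T_2,\dots,T_B$ are independent. Restricting to $\xi_i\le2\tau$ gives
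$$
8\varepsilon L\ge\ell_i\ge\frac14\,\mathbb E\log\Big(1+\sum_{b\ge2}e^{\beta(T_b-N_i-2\tau)}\Big). \tag{3}
$$
The code of a batch image has density $|w|/k$ with respect to the unconditioned law, where $|w|=\sum_jw_j$. The total variation distance between the two laws is at most $1/(2\sqrt k)$.

**Step 1: the inverse temperature is large.** Let $u$ be a median of $N_i$. Then
$$
\Pr(T_b\ge u)\ge\frac{1-p}2-\frac1{2\sqrt k}\ge0.4.
$$
By Chebyshev's inequality, with probability at least $1/2$, at least $B/4$ of the $T_b$ are at least $u$. Independently, $N_i\le u$ with probability at least $1/2$. So (3) gives $8\varepsilon L\ge\frac1{16}(\log(B/4)-2\beta\tau)$. Since $\varepsilon\le2^{-9}$, it follows that $\beta\tau\ge L/4$.

**Step 2: the interference is nearly confined to a short interval.** Choose $t$ with $\Pr(T_b\ge t)\ge1/B\ge\Pr(T_b>t)$. Then $\max_{b\ge2}T_b\ge t$ with probability at least $1/2$. By (3) and Step 1,
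$$
\mathbb E(t-2\tau-N_i)_+\le\frac{64\varepsilon L}\beta\le256\varepsilon\tau. \tag{4}
$$
The density $|w|/k$ is at least $1/k$ unless $w=0$. Therefore
$$
(1-p)\Pr(N_i>t)\le k/B+e^{-k},
$$
and so $\Pr(N_i>t)\le4k/B<1/2$. In particular, $t\ge u$. A median lies within one standard deviation of the mean, so $\mathbb E(N_i-u)^2\le2\operatorname{Var}N_i\le2k$. Cauchy–Schwarz now gives
$$
\mathbb E(N_i-t)_+\le3k/\sqrt B. \tag{5}
$$

**Step 3: adding $m$ images.** Take $m$ independent unconditioned codes, with indicators $w_j^b$ and interferences $N_i^b$. Let $\bar N^b$ be $N_i^b$ clipped to $[t-2\tau,t]$, and set
$$
U=\sum_b(N_i^b-\mathbb EN_i),\qquad H=\sum_b(\bar N^b-\mathbb E\bar N^b).
$$
By (4), $\mathbb E\bar N^b\le\mathbb EN_i+256\varepsilon\tau$. Hence
$$
U\le H+256m\varepsilon\tau+\sum_b(N_i^b-t)_+.
$$
Under either (i) or (ii), $256m\varepsilon\tau\le\sigma/8$. We always have $H\le2m\tau$, which is at most $\sigma/8$ under (i). Under (ii), Hoeffding's inequality gives
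$$
\Pr(H>\sigma/8)\le e^{-\sigma^2/(128m\tau^2)}\le1/B.
$$
In both cases, (5) yields $\mathbb E(U-\sigma/4)_+\le4mk/\sqrt B$.

Let $U'=\sum_b\sum_{j\in G\setminus\{i\}}M_{ij}(w_j^b-p)$. The conditional mean of $U$ given all $w_j^b$ with $j\in G$ is $\mu U'$. Since $\mu\ge1/4$, Jensen's inequality gives
$$
\mathbb E(U'-\sigma)_+\le4\,\mathbb E(U-\sigma/4)_+\le16mk/\sqrt B.
$$
In the repeated pair, the variable $S$ of Definition 2 for any copy of $i$ is $U'+M_{ii}\sum_b(w_i^b-p)$. The last term has mean absolute value at most $2mp$. Since $m\le\tau^{-2}$, we conclude from (2) that
$$
\mathbb E(S-\sigma)_+\le\frac{17k}{\tau^2\sqrt B}\le B^{-1/4}.\qquad∎
$$

### B.3 Proof of Proposition 2

Write $\tilde Z=Z-p\mathbf 1$. The hypothesis implies $\delta\le\sigma^2$. Since $S_i$ is centered,
$$
\mathbb E|S_i|=2\,\mathbb E(S_i)_+\le4\sigma,\qquad
\Pr(S_i>2\sigma)\le\delta/\sigma\le\sqrt\delta. \tag{6}
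$$

**Proof of (a).** Let $\lambda=\log(1/\delta)\ge200$ and $Y=\Phi\tilde Z+\zeta/(100\sqrt\lambda)$, where $\zeta$ is an independent standard Gaussian vector. We have $\mathbb E\|\Phi\tilde Z\|^2\le K$. Independence of the $Z_i$ and the Gaussian capacity bound give
$$
\sum_iI(Z_i;Y)\le I(Z;Y)\le\frac d2\log\Big(1+\frac{10^4K\lambda}d\Big).
$$

At least $N/16$ indices have $M_{ii}\ge1/16$. For such an $i$, let $F=\{\langle\psi_i,Y\rangle\ge1/64\}$. By (6) and the Gaussian tail bound, $\Pr(F)\le2\sqrt\delta$.

Given $Z_i=1$, the $i$-th term of $S_i$ is at least $1/32$. The sum of the other terms has mean absolute value at most $4\sigma$, by Jensen's inequality and (6). The Gaussian term is nonnegative with probability $1/2$. Hence $\Pr(F\mid Z_i=1)\ge1/4$, and classical data processing gives
$$
I(Z_i;Y)\ge p\,D(P_{Y\mid Z_i=1}\|P_Y)\ge p\Big(\frac14\log\frac1{2\sqrt\delta}-\log2\Big)\ge\frac{p\lambda}{16}.
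$$
Thus $y=K\lambda/d$ satisfies $y\le128\log(1+10^4y)$, which forces $y\le C$.

**Proof of (b).** We construct a second code $Z'$ with the same law as $Z$. The concepts active in $Z$ will receive high scores from $Z'$. Because the pair is quiet, this requires $Z'$ to depend strongly on a single coordinate of $Z$, and that is possible only when $d$ is large.

**Step 1: the negative part of $M$ is small.** Let $v_i=\operatorname{Var}S_i=p(1-p)\sum_jM_{ij}^2$. The summands of $S_i$ are independent, centered, and bounded by one, so $\mathbb ES_i^4\le3v_i^2+v_i$. Hölder's inequality and (6) give
$$
v_i^3\le(\mathbb E|S_i|)^2\,\mathbb ES_i^4\le16\sigma^2(3v_i^2+v_i).
$$
Hence $v_i\le48\sigma^2+4\sigma\le8\sigma$, and $\|M\|_F^2\le16\sigma N^2/K$.

Split the symmetric part of $M$ into its positive and negative spectral parts:
$$
\tfrac12(M+M^\top)=\tfrac14(\Phi+\Psi)^\top(\Phi+\Psi)-\tfrac14(\Phi-\Psi)^\top(\Phi-\Psi)=A_+-A_-.
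$$
By Weyl's monotonicity theorem, $A_+$ has rank at most $d$. By the same theorem, the $j$-th largest eigenvalue of $A_-$ is at most a quarter of the $j$-th largest squared singular value of $\Phi-\Psi$.

Let $r=\operatorname{rank}\Delta\le\sigma K$. Bound the first $r$ eigenvalues of $A_-$ by Cauchy–Schwarz and the others by the Eckart–Young theorem. This gives
$$
\operatorname{tr}A_-\le\sqrt r\,\|M\|_F+\tfrac14\|\Phi-\Psi-\Delta\|_F^2\le5\sigma N. \tag{7}
$$

Write $(A_+)_{ij}=\langle a_i,a_j\rangle$ with $a_i\in\mathbb R^d$. Since $\|a_i\|^2\ge M_{ii}$ and $M_{ii}\le1$, we have $\sum_i\|a_i\|\ge N/8$. A uniformly rotated unit vector has mean $\ell_1$ norm at least $\sqrt{2d/\pi}$. After a common rotation, we may therefore assume
$$
\sum_{i=1}^N\sum_{l=1}^d|a_{il}|\ge\frac{N\sqrt d}{11}. \tag{8}
$$

**Step 2: a coupling.** Put $q=(440000\,\sigma)^2\le1/8$ and $\omega=\sqrt{q/K}$. Choose signs $\chi_{il}\in\{\pm1\}$ with $\chi_{il}a_{il}=|a_{il}|$. For $z\in\{0,1\}^N$, define
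$$
\theta_l(z)=\omega\sum_i\chi_{il}(z_i-p),\qquad\text{so that}\qquad\mathbb E\,\theta_l(Z)^2\le q.
$$
Let $R_\theta$ be the rotation of the plane by $\theta$, and define the positive definite density matrices
$$
\rho(\theta)=R_\theta\begin{pmatrix}1-q&0\\0&q\end{pmatrix}R_\theta^\top,\qquad
\rho_z=\bigotimes_{l=1}^d\rho(\theta_l(z)),\qquad
\bar\rho=\mathbb E\rho_Z.
$$
Direct computation gives
$$
\rho(\theta)_{21}=\tfrac12(1-2q)\sin2\theta,\qquad\rho(\theta)_{22}\le q+\theta^2. \tag{9}
$$

With $P$ the law of $Z$, let $(Z,Z')$ have joint law
$$
\Pr(Z=z,Z'=z')=P(z)P(z')\operatorname{tr}\big(\bar\rho^{-1/2}\rho_z\bar\rho^{-1/2}\rho_{z'}\big).
$$
This expression is nonnegative and symmetric, and both of its marginals are $P$. It describes the outcome $Z'$ of the pretty good measurement applied to $\rho_Z$.

For a real function $f$, write $\rho_f=\mathbb E[f(Z)\rho_Z]$. Then
$$
\mathbb Ef(Z)f(Z')=\big\|\bar\rho^{-1/4}\rho_f\bar\rho^{-1/4}\big\|_F^2\le\mathbb Ef(Z)^2, \tag{10}
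$$
where the inequality is Cauchy–Schwarz for the left side. We will bound
$$
\Gamma=\mathbb E\big[\tilde Z^\top M\tilde Z'\big]
$$
from below and from above.

**Step 3: $\Gamma$ is large.** Let $f_l(Z)=\sum_ia_{il}\tilde Z_i$. The coupling is symmetric, so $M$ may be replaced by $A_+-A_-$ in $\Gamma$. Applying (10) along the eigenvectors of $A_-$ and using (7), we obtain
$$
\Gamma\ge\sum_l\mathbb Ef_l(Z)f_l(Z')-p\operatorname{tr}A_-\ge\sum_l\mathbb Ef_l(Z)f_l(Z')-5\sigma K. \tag{11}
$$

Fix $l$. Let $V$ act as $e_1e_2^\top$ on the $l$-th tensor factor and as the identity on the others. By Cauchy–Schwarz and (9),
$$
\big\|\bar\rho^{1/4}V\bar\rho^{1/4}\big\|_F^2
=\operatorname{tr}\big(\bar\rho^{1/2}V\bar\rho^{1/2}V^\top\big)
\le\sqrt{\operatorname{tr}(\bar\rho VV^\top)\operatorname{tr}(\bar\rho V^\top V)}
\le\sqrt{2q}.
$$
We also have $\operatorname{tr}(V\rho_{f_l})=\operatorname{tr}\big(\bar\rho^{1/4}V\bar\rho^{1/4}\cdot\bar\rho^{-1/4}\rho_{f_l}\bar\rho^{-1/4}\big)$. A second application of Cauchy–Schwarz, together with (10), gives
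$$
\mathbb Ef_l(Z)f_l(Z')\ge\frac{(\operatorname{tr}V\rho_{f_l})^2}{\sqrt{2q}}. \tag{12}
$$

To estimate the numerator, let $\theta'$ be $\theta_l(Z)$ without its $i$-th term. Conditioning on $Z_i$ shows that
$$
\chi_{il}\,\mathbb E\big[\tilde Z_i\sin2\theta_l(Z)\big]
=2p(1-p)\sin\omega\;\mathbb E\cos\big(2\theta'+\omega\chi_{il}(1-2p)\big).
$$
The last expectation is at least $1-\frac12(4q+\omega^2)\ge\frac12$. Also $\sin\omega\ge\omega/2$ and $1-p\ge1/2$. So the right side is at least $p\omega/4$, and (9) gives
$$
\operatorname{tr}V\rho_{f_l}\ge\frac{p\omega}{16}\sum_i|a_{il}|.
$$
Sum (12) over $l$, and use Cauchy–Schwarz over $l$ with (8):
$$
\sum_l\mathbb Ef_l(Z)f_l(Z')\ge\frac1{\sqrt{2q}}\Big(\frac{K\omega}{176}\Big)^2\ge\frac{K\sqrt q}{44000}=10\sigma K.
$$
By (11), $\Gamma\ge5\sigma K$.

**Step 4: a rare event becomes much more likely.** Define
$$
F_i=\{z:S_i(z)>2\sigma\},\qquad \pi_*=\max_i\Pr(Z'\in F_i\mid Z_i=1).
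$$
Since $\mathbb ES_i(Z')=0$, we have $\Gamma=\sum_i\mathbb E[Z_iS_i(Z')]$. Writing $|z|=\sum_jz_j$, we also have $S_i(z)\le|z|+K$. By Cauchy–Schwarz,
$$
\Gamma\le2\sigma K+(K\pi_*)^{1/2}\Big(\mathbb E\big[|Z|(|Z'|+K)^2\big]\Big)^{1/2}.
$$
The bound $\mathbb E|Z|^3\le K^3+3K^2+K\le(2K)^3$ and Hölder's inequality show that the last expectation is at most $18K^3$. Thus $5\sigma K\le2\sigma K+5K^2\sqrt{\pi_*}$. Consequently,
$$
\pi_*^2\ge(\sigma/2K)^4\ge2\delta^{\gamma/4}. \tag{13}
$$

**Step 5: one concept has limited influence.** Let $i$ attain $\pi_*$. Suppose that $z^1$ and $z^0$ differ only in coordinate $i$, where they equal $1$ and $0$. Each angle $\theta_l$ then differs by $\pm\omega$, so
$$
\operatorname{tr}\big(\rho_{z^1}^{1+\gamma}\rho_{z^0}^{-\gamma}\big)
=\Big(\cos^2\omega+\sin^2\omega\Big[\frac{(1-q)^{1+\gamma}}{q^\gamma}+\frac{q^{1+\gamma}}{(1-q)^\gamma}\Big]\Big)^d
\le(1+\omega^2q^{-\gamma})^d\le e^{dq^{1-\gamma}/K}.
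$$
Define
$$
\Lambda=\bar\rho^{-1/2}\,\mathbb E\big[\mathbf 1_{F_i}(Z)\rho_Z\big]\,\bar\rho^{-1/2}.
$$
Then $0\preceq\Lambda\preceq I$ and $\Pr(Z'\in F_i\mid Z=z)=\operatorname{tr}\Lambda\rho_z$. Apply Fact 1 to $\rho_{z^1},\rho_{z^0}$ and average over the other coordinates, which are independent of $Z_i$. Jensen's inequality on both sides gives
$$
\pi_*^{1+\gamma}\le e^{dq^{1-\gamma}/K}\,\Pr(Z'\in F_i\mid Z_i=0)^\gamma .
$$
By (6), the probability on the right is at most $P(F_i)/(1-p)\le2\sqrt\delta$. Since $\pi_*^2\le\pi_*^{1+\gamma}$, comparison with (13) gives $e^{dq^{1-\gamma}/K}\ge\delta^{-\gamma/4}$. Hence
$$
d\ge\frac\gamma4\,q^{\gamma-1}K\log\frac1\delta\ge c\,\gamma\,\sigma^{2\gamma-2}K\log\frac1\delta.\qquad∎
$$

### B.4 Proofs of Theorems 1 and 2

We first combine Lemma 1 with Proposition 2. Assume the hypotheses of Lemma 1, together with $\sigma\le\sigma_0$ and $B^\gamma\ge(k/\tau)^{200}$. The repeated pair has $N=m|G|$ columns and load
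$$
K=m|G|p\ge\frac{7mk|J|}{8n}.
$$
Since $K\le k/\tau^2$ and $\sigma\ge\tau$, we have $(\sigma/3K)^{16}\ge(k/\tau)^{-48}\ge B^{-\gamma/4}$. So if $K\ge1$, Proposition 2(a) gives
$$
d\ge cKL. \tag{14}
$$
Suppose in addition that $\eta_r(J)\le\sigma$ for some $r\le\sigma K$. Restrict the minimizing matrix $\Delta$ to $G$ and repeat its columns. This does not increase its rank, and the squared error is at most $2\sigma m|J|\le4\sigma N$. Proposition 2(b) then gives
$$
d\ge c\,\gamma\,\sigma^{2\gamma-2}KL. \tag{15}
$$

**Proof of Theorem 1.** For the upper bound, use Proposition 1(b) if $\eta\le\tau$. If $\eta>\tau$, use Proposition 1(a) with $d=\lceil CkL/(\tau\eta)\rceil$ and $C$ large. This dimension is at least $18L/\eta^2$.

For the lower bound, take a pair with $\eta_0\le\eta$ and $\mathcal L\le2^{-11}L$. By (1), some $\beta$ has $\mathcal L_{\mathrm T}\le2^{-9}L$. Apply Lemma 1 with condition (i), taking
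$$
J=[n],\qquad\sigma=\min\{16s,\sigma_0\},\qquad m=\lfloor\sigma/(16\tau)\rfloor\ge1.
$$
Then $K\ge1$ and $K\ge c\sigma k/\tau$. If $\sigma=16s$, then $\eta_0\le\sigma$, and (15) with $r=0$ gives $d\ge c\gamma s^{2\gamma-1}kL/\tau$. Otherwise $s>\sigma_0/16$, and (14) gives $d\ge ckL/\tau$, which implies the same bound.

For the last statement, take $\gamma=1/\log(e/s)$, so that $s^{2\gamma}\ge e^{-2}$. ∎

**Proof of Theorem 2.** We may take $c'\le1/2$ and $C'\ge72$. Then $kL^2/(\tau d)\ge\tau\ge B^{-1/2}$, so Proposition 1(a) with $\eta=1/2$ gives
$$
\mathcal L_d^\star\le\frac{C_1kL^2}{\tau d}
$$
for an absolute constant $C_1$. Let $|J|\ge\alpha n$ and $\eta_0(J)\le3/4$. By (1), there is a $\beta$ for which the mean of $\ell_i$ over $J$ is at most $\varepsilon L$, where
$$
\varepsilon=\frac{DkL}{\tau d},\qquad D=\frac{4\kappa C_1}\alpha.
$$

Let $\sigma\le\sigma_0$ be a constant depending only on $\kappa$ and $\alpha$, to be fixed below, and set
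$$
m=\Big\lfloor\frac{\sigma}{2^{11}\varepsilon\tau}\Big\rfloor=\Big\lfloor\frac{\sigma d}{2^{11}DkL}\Big\rfloor .
$$
Choose $C'$ so large that $\varepsilon\le2^{-9}$ and $m\ge2/\alpha$. Choose $c'$ so small that $m\le\sigma^2/(2^7\tau^2L)$ and $\tau\le\sigma$. The latter is possible because the assumed range of $d$ forces $\tau\le c'/C'$. Lemma 1 now applies with condition (ii), and
$$
K\ge\max\Big\{1,\ \frac{\alpha\sigma d}{2^{13}DL}\Big\}.
$$
Decrease $c'$ further so that $c'\le\sigma$ and $c'\le\alpha\sigma^2/(2^{13}D)$. Then $r=\lfloor c'd/L\rfloor\le\sigma K$.

Suppose that $\eta_r(J)\le c'$. By (2), we may use (15) with $\gamma=1/4$. It gives
$$
d\ge c\,\sigma^{-3/2}KL\ge\frac{c_2\,\alpha}{D\sqrt\sigma}\,d
$$
for an absolute constant $c_2$. Fixing $\sigma<(c_2\alpha/D)^2$ makes this a contradiction, which proves (b).

For (a), let $J$ be the set of concepts with cosine distance at most $c'$. If $|J|\ge\alpha n$, then $\eta_r(J)\le\eta_0(J)\le c'\le3/4$, contrary to (b). ∎

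### B.5 Proof of Corollary 1

Let $r=\lfloor c'd/\log B\rfloor$. All differences $\hat\phi_i-\hat\psi_i$ lie in the span of at most $r$ decoder columns, so they form a matrix $\Delta$ of rank at most $r$. Since $\|u\|^2+\|v\|^2\ge\frac12\|u-v\|^2$, the feature recovery error is at least
$$
\frac1{4n}\|\Phi-\Psi-\Delta\|_F^2\ge\frac{\eta_r}2.
$$
Theorem 2(b) with $J=[n]$ completes the proof. ∎
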